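# How Many Dimensions Does a Key Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete key-value bottleneck resists catastrophic forgetting by reading and writing a few values, addressed through random low-dimensional projections of frozen features. Low-dimensional keys keep the codebooks small, but they also make distant inputs collide. We ask for which key dimensions $d$ a sufficiently large bottleneck stops forgetting. For separated classes and cross-entropy training, we prove that it does so if and only if the feature set has zero Riesz $d$-capacity. For features on an $m$-dimensional manifold, this means $d\ge m$. With key spacing $h$ and enough codebooks and samples, the worst-case final error has exact order $h^{d-m}$ for $d>m$ and $1/\ln(1/h)$ for $d=m$. For $d<m$, there is a fixed task that i.i.d. training solves and on which class-incremental training forgets, for every number of keys and codebooks. At $d=m$, forgetting vanishes even when every key of an old class is also used by a new one.

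## 1 Introduction

A model trained on one class after another tends to lose the earlier classes. Träuble et al. (2023) counter this with a discrete key-value bottleneck. A frozen feature vector is projected at random into $C$ heads of dimension $d$. Each head selects its nearest key, and the attached values are averaged into a prediction. Only the selected values are trained.

The usual explanation of its success is that different classes update different values. Yet the published model projects up to 2048 feature dimensions down to 14, so each key answers to a large slab of feature space. Adding keys makes the slabs thinner, but never shorter. This leads to our question: *how small can the key dimension be before no number of keys and codebooks can prevent forgetting?*

For features of intrinsic dimension $m$, two guesses are natural. A generic projection embeds the features when $d\ge 2m+1$, and a typical input avoids collisions when $d\ge m+1$. The answer is $m$.

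The reason is that two inputs at distance $r\ge h$ share a key with probability of order $(h/r)^d$, where $h$ is the key spacing. This is a Riesz kernel. Collisions between classes cause interference of order $h^d$. Collisions within a class cause reinforcement of order $h^d$ times the Riesz energy of that class. The bottleneck remembers when this energy diverges, whether or not classes have keys of their own.

**Contributions:** We give a necessary and sufficient condition, valid for every compact feature set, under which enlarging the bottleneck removes forgetting. We determine the order of the remaining error, with an upper bound that holds for all curricula and arbitrarily long training. We also exhibit a bottleneck that remembers although the old class has no private parameters.

## 2 Project, Quantize, Pool

This section specifies the model, which uses the projections, pooling and optimizer of Träuble et al. (2023).

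**Step 1: Encoding.** The frozen encoder takes values in a compact set $\mathcal Z\subset\mathbb R^D$, scaled to have diameter 1. Head $i\in[C]$ receives $R_iz$, where $R_i\in\mathbb R^{d\times D}$ has independent standard Gaussian entries.

**Step 2: Quantization and Retrieval.** Codebook $i$ has a finite key set $\mathcal K_i\subset\mathbb R^d$. It fetches the key $k_i(z)$ nearest to $R_iz$, with a fixed rule for ties. Key $k$ holds a value $v_{i,k}\in\mathbb R^L$, where $L\ge2$ is the number of classes.

**Step 3: Decoding.** The logits are $f(z)=\frac1C\sum_i v_{i,k_i(z)}$.

**Initializing the Model.** All values start at zero. The pairs $(R_i,\mathcal K_i)$ are i.i.d. and independent of the training stream. For a spacing $h\in(0,1]$ and a fixed $\Lambda\ge1$, we assume:

> **(K)** Distinct keys in $\mathcal K_i$ are at least $h$ apart, and every point of $R_i\mathcal Z$ is within $\Lambda h$ of a key.

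One example is a maximal $h$-separated subset of projected unlabelled data, provided those data come within $h$ of every point of $R_i\mathcal Z$. Another is the lattice $h\mathbb Z^d$ with an independent uniform shift, restricted to the keys that can be fetched. Filling a fixed ball in key space takes on the order of $h^{-d}$ keys.

**Training under Arbitrary Curricula.** A *task with gap* $\Delta>0$ consists of compact classes $S_1,\dots,S_L\subset\mathcal Z$ at mutual distance at least $\Delta$. We write $y(z)$ for the label of $z$. A *curriculum* is any sequence $P_1,\dots,P_N$ of distributions on the union of the classes.

At step $t$, an independent sample $z_t\sim P_t$ arrives, and each fetched value is incremented by
$$\eta\,\big(e_{y(z_t)}-\operatorname{softmax}f_{t-1}(z_t)\big),\qquad 0<\eta\le1.$$
This is SGD on the cross-entropy with learning rate $C\eta$. The final model is evaluated on the whole curriculum:
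$$\mathrm{Err}=\bar P\{z: f_N\text{ misclassifies }z\},\qquad \bar P=\tfrac1N\textstyle\sum_tP_t .$$
Ties count as errors. For fresh samples, Err is a test error. Point masses $P_t$ describe *deterministic streams*, such as many epochs over a finite dataset in any order, and Err is then the training error.

## 3 Theoretical Analysis

For a measure $\nu$ on $\mathcal Z$, define the Riesz energy and its truncation by
$$I(\nu)=\iint\frac{d\nu(z)\,d\nu(z')}{|z-z'|^{d}},\qquad I_h(\nu)=\iint\frac{d\nu(z)\,d\nu(z')}{\max(|z-z'|,h)^{d}}.$$
The corresponding capacities are $\mathrm{Cap}=1/\inf I(\nu)$ and $\mathrm{Cap}_h=1/\min I_h(\nu)$, taken over probability measures on $\mathcal Z$. We have $\mathrm{Cap}_h\le1$, and $\mathrm{Cap}_h\downarrow\mathrm{Cap}$ as $h\downarrow0$ (Appendix C). Set $G=h^{-d}\,\mathrm{Cap}_h$. This is at most the number of sets of diameter $h$ needed to cover $\mathcal Z$.

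The first theorem (proof in Appendix A) shows that the truncated capacity controls the final error.

**Theorem 3.1.** *There is $c=c(d,\Lambda,L)$ such that for $\delta\in(0,1)$, with probability at least $1-\delta$ over the codebooks, the following holds simultaneously for all tasks, curricula and step sizes:*
$$\mathbb E\,\mathrm{Err}\le c\left(\frac{\mathrm{Cap}_h}{\Delta^d}+\frac{G\,D\ln(2C/\delta)}{C}+\sqrt{\frac GN}\right).$$
*The expectation is over the stream. The last term is absent for deterministic streams.*

*The order $\mathrm{Cap}_h$ is optimal for every $\mathcal Z$. With shifted lattice keys, and $C$ and $N$ sufficiently large, there are a two-class task with gap $1/2$, a class-incremental curriculum and a step size whose error, averaged over codebooks and stream, is at least $c'(d)\,\mathrm{Cap}_h$, where $c'(d)>0$.*

A lower bound on the error might merely reflect a hard task or too little training. The next theorem (proof in Appendix B) shows that positive capacity causes forgetting on a learnable task.

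**Theorem 3.2.** *Suppose $\mathrm{Cap}>0$, and let $\varepsilon\in(0,1)$. There are a two-class task, distributions $\mu_1,\mu_2$ on its classes, and constants $c_0,\tau_0>0$ with the following property. Train on $T$ samples from $\mu_1$, followed by $T$ samples from $\mu_2$. For every $h$, every key initialization satisfying (K), and all $\eta,T$ with $\eta Th^d\ge\tau_0$, with probability at least $1-\varepsilon$:*

*(a) whatever the value of $C$, the final error under $\mu_1$ is at least $c_0$;*

*(b) if $C\ge\tau_0h^{-d}$, the final error under $\mu_1$ is at least $1-\varepsilon$.*

*If the $2T$ samples are instead drawn i.i.d. from $(\mu_1+\mu_2)/2$, the expected test error, averaged over the iterates, tends to zero as $h\to0$, $C\to\infty$ and $\eta Th^d\to\infty$.*

These results lead to the exact criterion (proof in Appendix C). Here expectations are over both codebooks and stream.

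**Theorem 3.3.** *The following are equivalent.*

1. *$\mathcal Z$ has zero Riesz $d$-capacity.*
2. *There is a choice $C=C(h)$ such that, for every task, $\mathbb E\,\mathrm{Err}\to0$ as $h\to0$, uniformly over step sizes and curricula of length $N\ge h^{-d}$.*
3. *For every task and every $\tau>0$, $\mathbb E\,\mathrm{Err}\to0$ as $h\to0$ and $C\to\infty$ at any relative speed, uniformly over step sizes and curricula with training budget $\eta Nh^d=\tau$.*

Capacity is zero for sets of finite $d$-dimensional Hausdorff measure, and positive for sets of Hausdorff dimension above $d$ (Mattila, 1995, Chapter 8). For manifolds we obtain explicit rates.

**Corollary 3.4.** *Let $\mathcal Z$ be a compact $C^1$ submanifold of dimension $m\ge1$. The conditions of Theorem 3.3 hold exactly when $d\ge m$. The optimal order in Theorem 3.1 is, as $h\to0$,*
$$\mathrm{Cap}_h\asymp\begin{cases}h^{d-m},&d>m,\\ 1/\ln(1/h),&d=m,\\ 1,&d<m.\end{cases}$$

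**Implications for Empirical Results:** Träuble et al. (2023) and Diera et al. (2024) report that 8 to 12 key dimensions work best, and they attribute the failure of shorter keys to unintended sharing. Our results separate two kinds of sharing. For $d\ge m$, its effect can be removed by adding keys and codebooks. For $d<m$, it cannot. The ambient dimension $D$ has no influence on this threshold and enters Theorem 3.1 only through the number of codebooks. The intrinsic dimension of the features is therefore the quantity to estimate when choosing $d$. We have not tested whether it accounts for the reported range.

## 4 Related Work

Träuble et al. (2023) bound the gap between training loss and shifted test loss for the bottleneck. That bound does not say whether the training loss on early classes stays small. Diera et al. (2024) study the architecture empirically for language models. For the related FlyModel, Shen et al. (2021) prove guarantees for an associative update by comparing overlaps within and between classes. Their comparison is a precursor of the product $\beta\Gamma$ in our Lemma A.2. They also show that error-driven perceptron updates can forget. Our lemma treats error-driven updates on streams of any length and order.

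In continual linear classification, Evron et al. (2023) and Jung et al. (2025) obtain guarantees when tasks recur cyclically or randomly. Taheri et al. (2025) bound forgetting for quadratic networks on orthogonal XOR clusters with a prescribed training horizon. We need no recurrence or cluster model, and our condition is also necessary.

The closest threshold phenomenon concerns the Nadaraya–Watson rule with a singular power-law kernel. That rule is consistent when the exponent equals the data dimension (Devroye et al., 1998). Barzilai et al. (2025) show that it overfits in a tempered way above this exponent and can overfit catastrophically below it. They conjecture that intrinsic dimension plays the same role. The lower bound in Theorem 3.1 follows their idea of a light class being swamped by a heavy one. Their rule gives all samples equal coefficients and has no training dynamics. Here the coefficients are residuals that depend on the entire curriculum.

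The link between energy and projections comes from the projection theorems of Marstrand, Kaufman and Mattila (see Mattila, 1995). Identity (6) below is the Gaussian form of Kaufman's (1968) calculation. Our $G$ is the capacity that Falconer (2019) uses to study box dimensions of projections. The logarithmically scaled comparator in Appendix B is standard for logistic regression (Ji and Telgarsky, 2018). To our knowledge, the characterization of forgetting by Riesz capacity is new.

## 5 A Simple Learning Setting with No Isolated Keys

Let the two classes be concentric $m$-spheres in $\mathbb R^{m+1}$, with radii $\frac12-\Delta$ and $\frac12$. Let $\mathcal Z$ be their union. The inner class is presented first.

**Keys of dimension $m+1$.** Each projection is almost surely invertible. For fixed projections and small $h$, the classes use disjoint keys. This is parameter isolation.

**Keys of dimension $m$.** Each projection has a nontrivial kernel, and any line through an inner point meets the outer sphere. So in every codebook and at every spacing, *each key fetched by the inner class is also fetched by the outer class*. Nevertheless, with enough codebooks and samples, the final error is $O(1/\ln(1/h))$ for every curriculum.

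**Keys of dimension below $m$.** If $\Delta$ is a sufficiently small constant, Theorem 3.2 holds with the uniform distributions on the spheres (Appendix B, Step 1). A large bottleneck then loses almost the entire inner class.

The last two cases have the same complete sharing of keys and opposite outcomes. The fraction of shared keys therefore does not determine forgetting.

## 6 Limitations and Extensions

**Number of Codebooks.** The negative result holds for every $C$. The positive result allows arbitrarily slow growth of $C$ at a fixed training budget. For unlimited training, it needs $C$ to exceed $GD$ by a logarithmic factor. We do not settle unlimited training with fewer codebooks. Our constants grow at least exponentially in $d$, so the bounds are not numerical predictions for the published configuration.

**Initialization of Keys.** Assumption (K) formalizes evenly spread keys. We have not proved that moving-average initialization satisfies it.

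**Loss and Data.** We assume separated classes, correct labels and plain cross-entropy. Träuble et al. use mild label smoothing in their experiments. Smoothing breaks the monotonicity in our proofs and is not covered.

## 7 Conclusion

Enlarging a discrete key-value bottleneck removes forgetting exactly when the feature set has zero Riesz capacity of order equal to the key dimension. On a manifold, keys need as many dimensions as the manifold has. At that dimension, reinforcement within each class can protect old knowledge even when all of its keys are shared.

## A Proof of Theorem 3.1

Let $\kappa(z,z')=\frac1C\sum_i\mathbf 1\{k_i(z)=k_i(z')\}$. With $p_t=\operatorname{softmax}f_{t-1}(z_t)$, the logits evolve as
$$f_t(z)=f_{t-1}(z)+\eta\,\kappa(z_t,z)\,(e_{y(z_t)}-p_t).$$
The kernel $\kappa^\circ(z,z')=\kappa(z,z')\mathbf 1\{y(z)=y(z')\}$ is positive semidefinite and takes values in $[0,1]$. In this appendix, $\langle a,b\rangle=\iint\kappa^\circ\,da\,db$, the associated seminorm is $\|\cdot\|$, and $|a|$ denotes total mass. Call $\Gamma$ *admissible* if $|a|^2\le\Gamma\|a\|^2$ for every nonnegative measure $a$ on the classes.

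Define the residual $r_t(z)=1-(\operatorname{softmax}f_{t-1}(z))_{y(z)}$, and write $r_t=r_t(z_t)$. The total residual, the reinforcement and the interference are
$$A=\sum_{t\le N}\eta r_t,\qquad u_t(z)=\sum_{s\le t}\eta r_s\kappa^\circ(z_s,z),\qquad \Theta(z)=2\sum_{s\le N}\eta r_s(\kappa-\kappa^\circ)(z_s,z).$$

Fix $z$ and $j\ne y(z)$, and let $g_t=f_t(z)_{y(z)}-f_t(z)_j$. A sample of class $y(z)$ raises this margin by at least $\eta r_t\kappa(z_t,z)$. Any other sample lowers it by at most $2\eta r_t\kappa(z_t,z)$, since every coordinate of $e_{y(z_t)}-p_t$ has modulus at most $r_t$. Hence
$$g_t-g_s\ge u_t(z)-u_s(z)-\Theta(z)\qquad(0\le s\le t\le N).\tag{1}$$

**Lemma A.1.** *Fix the codebooks, and let $\Gamma$ be admissible. For every $\theta>0$,*
$$\mathbb E\,\mathrm{Err}\le\mathbb E\,\bar P\{\Theta>\theta\}+\frac{2e^\theta}{\eta N}\Big(\theta\Gamma+\sqrt{\Gamma\eta\,\mathbb EA}\Big).$$
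*The square root is absent for deterministic streams.*

*Proof.* Let $B$ be the set of finally misclassified points with $\Theta\le\theta$. For $z\in B$, choose $j$ with $g_N\le0$. By (1), $u_N(z)\le\theta$, and $g_t\le\theta$ at every time $t$. The latter implies $r_t(z)\ge1/(1+e^\theta)\ge e^{-\theta}/2$ for all $t$.

Put $a=\sum_t\eta r_t\delta_{z_t}$ and $\bar a(dz)=\sum_t\eta r_t(z)P_t(dz)$, and let $b$ be the restriction of $\bar a$ to $B$. Then
$$|b|\ge\tfrac12\eta Ne^{-\theta}\bar P(B).$$
Since $\kappa^\circ\ge0$ and $b\le\bar a$,
$$\|b\|^2\le\langle b,\bar a\rangle=\int u_N\,db+\langle b,\bar a-a\rangle\le\big(\theta\sqrt\Gamma+\|\bar a-a\|\big)\|b\|.$$
Thus $|b|\le\theta\Gamma+\sqrt\Gamma\|\bar a-a\|$. The measure $a-\bar a$ is a sum of martingale differences, so
$$\mathbb E\|a-\bar a\|^2\le\sum_t\eta^2\,\mathbb Er_t^2\le\eta\,\mathbb EA.$$
It vanishes for deterministic streams. Comparing the two bounds on $|b|$ finishes the proof. ∎

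The next lemma removes the dependence on training length.

**Lemma A.2.** *If in addition $\kappa\le\beta$ between different classes, where $\beta>0$, then*
$$\mathbb E\,\mathrm{Err}\le16L\beta\Gamma+4\sqrt{L\Gamma/N}.$$
*The last term is absent for deterministic streams.*

*Proof.* We may assume $\beta\Gamma\le1/32$, since otherwise the bound is at least 1. We have $\Theta\le2\beta A$, so (1) gives $r_t\le L\exp(2\beta A-u_{t-1}(z_t))$. Also $u_t(z_t)\le u_{t-1}(z_t)+1$. Therefore
$$u_t(z_t)\le2\beta A+\ln(eL/r_t).$$
Multiply by $\eta r_t$, sum over $t$, and use the concavity of $r\ln(1/r)$:
$$\frac{A^2}{2\Gamma}\le\frac{\|a\|^2}2\le\sum_t\eta r_tu_t(z_t)\le2\beta A^2+A\ln\frac{eL\eta N}{A}.$$
Set $w=A/(4\Gamma)$ and $x=eL\eta N/(4\Gamma)$. The display implies $we^w\le x$. Since $e^w-1\le we^w$, every realization satisfies
$$A\le A^*:=4\Gamma\ln(1+x).$$

Apply Lemma A.1 with $\theta=2\beta A^*$. Then $\Theta\le\theta$ everywhere and $e^\theta\le(1+x)^{1/4}$. The inequality $\ln(1+x)\le x/\sqrt{1+x}$ gives
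$$r^*:=A^*/(\eta N)\le eL(1+x)^{-1/2}.$$
Consequently
$$\mathbb E\,\mathrm{Err}\le2e^\theta\big(2\beta\Gamma r^*+\sqrt{\Gamma r^*/N}\big)\le4eL\beta\Gamma+2\sqrt{eL\Gamma/N}.\qquad∎$$

It remains to estimate $\beta$ and $\Gamma$. Let $q_s(x)=\Pr(|Rx|\le s)$. Since $Rx\sim\mathcal N(0,|x|^2\mathrm{Id})$, there are $c_1,c_2>0$ depending only on $d$ such that
$$c_1\le\frac{q_s(x)}{s^d\max(|x|,s)^{-d}}\le c_2.\tag{2}$$
Inputs that share a key have projections within $2\Lambda h$ of each other. In particular,
$$\mathbb E\,\kappa(z,z')\le c\,h^d\max(|z-z'|,h)^{-d}.\tag{3}$$

**Lemma A.3.** *Let $\gamma=c_3D\ln(2C/\delta)/C$, for a suitable absolute constant $c_3$. With probability at least $1-\delta$, both of the following hold, with $c=c(d,\Lambda,L)$.*

*(i) For all $z\ne z'$, we have $\kappa(z,z')\le c\,h^d|z-z'|^{-d}+\gamma$.*

*(ii) If $H\in[h,1]$ and $\gamma\le c_1H^d/(4\,\mathrm{Cap}_H)$, then $\Gamma=c\,h^{-d}\mathrm{Cap}_H$ is admissible for every task.*

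*Proof.* By Warren's (1968) bound on sign patterns of quadratic polynomials in $D$ variables, the sets $\{R:|Rx|\le1\}$, $x\in\mathbb R^D$, have growth function $S(n)\le(8en)^D$.

The relative VC inequalities (Boucheron et al., 2005, Theorem 5.1) state that, with probability at least $1-\delta$, the probability $q$ and empirical frequency $\hat q$ of every such set satisfy $q-\hat q\le\sqrt{\gamma q}$ and $\hat q-q\le\sqrt{\gamma\hat q}$, provided $\gamma\ge4\ln(8S(2C)/\delta)/C$. Rescaling $x$, we obtain for all $x$ and $s>0$
$$q_s(x)/2-\gamma\le\hat q_s(x)\le2q_s(x)+\gamma,\tag{4}$$
where $\hat q_s(x)$ is the fraction of codebooks with $|R_ix|\le s$. Part (i) follows from $\kappa(z,z')\le\hat q_{2\Lambda h}(z-z')$.

For (ii), fix a probability measure $\nu$ and a codebook $i$, and let $m_k=\nu\{k_i=k\}$. If $|R_i(z-z')|\le H$, the keys of $z$ and $z'$ are within $(2\Lambda+1)H$ of each other. By volume, each key has at most $M=((4\Lambda+3)H/h)^d$ keys that close. Using $2m_km_{k'}\le m_k^2+m_{k'}^2$, we get
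$$(\nu\otimes\nu)\{|R_i(z-z')|\le H\}\le M\sum_km_k^2.$$
Average over $i$, and apply (2) and (4):
$$\iint\kappa\,d\nu\,d\nu\ge\frac1M\Big(\frac{c_1H^d}{2\,\mathrm{Cap}_H}-\gamma\Big)\ge\frac{c_1h^d}{4(4\Lambda+3)^d\,\mathrm{Cap}_H}.$$
Apply this to the normalized restriction of a measure $a$ to each class. The claim follows from $\sum_ya(S_y)^2\ge|a|^2/L$. ∎

**Upper bound.** If $\gamma G>c_1/4$, the bound in Theorem 3.1 is trivial for large $c$. Otherwise take $H=h$, and apply Lemma A.2 with $\Gamma=cG$ and $\beta=c(h/\Delta)^d+\gamma$. ∎

**Lower bound.** Take a minimizer of $I_h$ and two points of $\mathcal Z$ at distance 1. For one of these points, call it $z^*$, the set $S_1=\{z\in\mathcal Z:|z-z^*|\ge\frac12\}$ has mass at least $\frac12$. Let $\nu$ be the minimizer conditioned on $S_1$, so that $I_h(\nu)\le4/\mathrm{Cap}_h$. Put $S_2=\{z^*\}$.

Let $\alpha=c_4\mathrm{Cap}_h$, with $c_4=c_4(d)\le1/4$ to be chosen, and let $N\ge1/\alpha$. Present $n=\lceil\alpha N\rceil\le2\alpha N$ samples from $\nu$, followed by $N-n\ge N/2$ copies of $z^*$. Use $\eta=1/(2N)$.

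The margin $g_t$ of class 1 over class 2 stays in $[-1,1]$, so all residuals exceed $1/4$. Hence
$$g_N(z)\le2\eta\Big(\sum_{t\le n}\kappa(z_t,z)-\frac N8\kappa(z^*,z)\Big).$$
Draw $z\sim\nu$ independently. By (3) and Markov's inequality, the sum is at most $c\,c_4Nh^d$ with probability at least $3/4$.

Two projections within $h/2$ of each other share a shifted lattice cell with probability at least $2^{-d}$. So by (2), given $z$, the count $C\kappa(z^*,z)$ is binomial with success probability at least $c_5h^d$, where $c_5=c_5(d)>0$. For $C\ge16/(c_5h^d)$, Chebyshev's inequality gives $\kappa(z^*,z)\ge c_5h^d/2$ with probability at least $3/4$.

For small $c_4$, it follows that $g_N(z)<0$ with probability at least $1/2$. Thus $\mathbb E\,\mathrm{Err}\ge\alpha/2$. ∎

## B Proof of Theorem 3.2

Class-incremental training fits the second class with values of small norm relative to the margin attained. We construct classes that no such values can distinguish. Constants $c$ depend only on $\varepsilon,d,\Lambda,D$. A small number $\zeta>0$ will be chosen in terms of the same parameters.

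**Step 1: The task.** For a coupling $\pi$ of $\mu_1,\mu_2$ and a measurable function $s$ with $|s|\le1$, put
$$\sigma_s=\int s(z,z')\,(\delta_z-\delta_{z'})\,d\pi(z,z').$$
We construct $\mu_1,\mu_2$ with disjoint compact supports and a coupling such that
$$I(\mu_1+\mu_2)<\infty,\qquad\sup_sI(\sigma_s)\le\zeta.\tag{5}$$

Suppose $\pi$ moves points by at most $\rho$. The kernel of $I_H$ is $dH^{-d-1}$-Lipschitz, and the variation measure of $\sigma_s$ is at most $\mu_1+\mu_2$. Therefore
$$I(\sigma_s)\le(I-I_H)(\mu_1+\mu_2)+2dH^{-d-1}\rho.$$

Since $\mathrm{Cap}>0$, there is a probability measure $\mu$ on $\mathcal Z$ of finite energy. It has no atoms. Partition $\mathcal Z$ into finitely many Borel sets $Q_j$ of diameter at most $\rho$. In each $Q_j$ of positive mass, choose disjoint compact sets $Q_{j1},Q_{j2}$, each of mass at least $\mu(Q_j)/3$. Define
$$\mu_y=\sum_j\mu(Q_j)\,\mu(\,\cdot\mid Q_{jy}),\qquad y=1,2,$$
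and couple these measures within each $Q_j$. Then $\mu_y\le3\mu$, so
$$(I-I_H)(\mu_1+\mu_2)\le36\,(I-I_H)(\mu).$$
Choosing first $H$ and then $\rho$ small gives (5).

For the spheres of Section 5 with $m>d$ and $\Delta\le1/4$, use the uniform measures and the radial coupling. Balls of radius $r$ have mass $O(r^m)$, so $(I-I_H)(\mu_1+\mu_2)=O(H^{m-d})$ uniformly in $\Delta$. Thus (5) holds when $\rho=\Delta$ is small. The remaining steps use only (5) and the disjointness of the supports.

**Step 2: Energy bounds.** Equip scalar value tables with the inner product $\langle w,w'\rangle=\frac1C\sum_{i,k}w_{i,k}w'_{i,k}$. Let $\phi(z)$ be the indicator table of the keys fetched by $z$, so that $\langle\phi(z),\phi(z')\rangle=\kappa(z,z')$. Write $\Phi\sigma=\int\phi\,d\sigma$.

Let $\sigma$ be a signed measure with variation measure at most $\mu_1+\mu_2$. By Fubini's theorem,
$$\mathbb E\int_{\mathbb R^d}|\hat\sigma(R^\top\xi)|^2d\xi=\iint\!\!\int e^{-|\xi|^2|z-z'|^2/2}\,d\xi\,d\sigma\,d\sigma=(2\pi)^{d/2}I(\sigma).$$
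By Plancherel's theorem, the image of $\sigma$ under $R$ almost surely has a density $p^R_\sigma\in L^2$, and
$$\mathbb E\|p_\sigma^R\|_2^2=(2\pi)^{-d/2}I(\sigma).\tag{6}$$
Each cell meets $R_i\mathcal Z$ inside a ball of radius $\Lambda h$. Applying Cauchy–Schwarz in each cell gives
$$\|\Phi\sigma\|^2\le\frac{ch^d}C\sum_i\|p^{R_i}_\sigma\|_2^2,\qquad\text{and hence}\qquad\mathbb E\|\Phi\sigma\|^2\le ch^dI(\sigma).\tag{7}$$
The first inequality holds for each realization, even when $\sigma$ depends on the codebooks.

**Step 3: The outcome of training.** Let $w$ be the table of class-2 values minus class-1 values. Training is SGD on $w$ with step size $2\eta$ and the logistic loss $\ell_t$. The gradient has norm $r_t$, and $\ell_t(w_{t-1})=-\ln(1-r_t)\ge\frac32r_t^2$. Convexity therefore gives, for every table $w^*$,
$$\|w_t-w^*\|^2+\eta\,\ell_t(w_{t-1})\le\|w_{t-1}-w^*\|^2+4\eta\,\ell_t(w^*).\tag{8}$$

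Let $\mathbf 1$ be the indicator table of all keys fetched by points of $\mathcal Z$. Codebook $i$ has at most $(2\|R_i\|/h+2\Lambda+1)^d$ such keys. So $\mathbb E\|\mathbf 1\|^2\le ch^{-d}$. With probability at least $1-\varepsilon/5$, we thus have $\|\mathbf 1\|^2\le K:=ch^{-d}$, where we take $c\ge4$. Condition on such codebooks.

Put $\tau=\eta Th^d$ and $\lambda=\ln\tau$, and assume $\tau\ge e$. Use $w^*=-\lambda\mathbf 1$ in the first phase and $w^*=\lambda\mathbf 1$ in the second. In each phase $\ell_t(w^*)\le1/\tau$, so the last terms of (8) sum to at most $4h^{-d}\le\lambda^2K$.

The first phase gives $\|w_T+\lambda\mathbf 1\|^2\le2\lambda^2K$. The second then gives
$$\|w_{2T}-\lambda\mathbf 1\|^2+\eta\sum_{t>T}\ell_t(w_{t-1})\le\big((2+\sqrt2)^2+1\big)\lambda^2K\le13\lambda^2K.$$
Define $x=2w_{2T}/\lambda$ and $X(z)=\langle x,\phi(z)\rangle$. The final model predicts class 2 wherever $X>0$, and
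$$\|x\|\le10\sqrt K\le ch^{-d/2}.\tag{9}$$

During the second phase, no entry of $w$ decreases. So the population loss under $\mu_2$ never increases, and its final expectation is at most $13\lambda^2K/(\eta T)\le c\lambda^2/\tau$.

For $g\le\lambda/2$, the loss $\ln(1+e^{-g})$ is at least both $-g$ and $1/(2\sqrt\tau)$. Hence $(1-2g/\lambda)_+\le4\sqrt\tau\ln(1+e^{-g})$ for all $g$. This gives $\mathbb E\int(1-X)_+d\mu_2\le c\lambda^2/\sqrt\tau$. For large $\tau_0$, with probability at least $1-\varepsilon/5$,
$$\int(1-X)_+\,d\mu_2\le\varepsilon/4.\tag{10}$$

**Step 4: Part (a).** Apply (5) with $s=1$, together with (7) and Markov's inequality. Outside an event of probability $\varepsilon/5$, we have $\|\Phi(\mu_1-\mu_2)\|^2\le ch^d\zeta$. With (9), this gives
$$\Big|\int X\,d(\mu_1-\mu_2)\Big|\le c\sqrt\zeta\le\tfrac14$$
for small $\zeta$. By (10), $\int X\,d\mu_2\ge3/4$. Hence $\int X\,d\mu_1\ge1/2$.

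Let $B=\{X>0\}$ and $p_i=p^{R_i}_{\mu_1}$. The projected density of $\mu_1|_B$ is at most $p_i$ and has integral $\mu_1(B)$. By (7) and (9), for every $M>0$,
$$\frac14\le\Big(\int_BX\,d\mu_1\Big)^2\le cM\mu_1(B)+\frac cC\sum_i\int p_i^2\,\mathbf 1\{p_i>M\}.$$
The expectation of the last term does not depend on $h$ or $C$. By (6) and dominated convergence, it tends to zero as $M\to\infty$. Fix $M$ so that this term is at most $1/8$ with probability at least $1-\varepsilon/5$. Then $\mu_1(B)\ge c_0:=1/(8cM)$.

**Step 5: Part (b).** Let $\bar\kappa=\mathbb E\kappa$. By (5) and (7), the deterministic bound $\iint\bar\kappa\,d\sigma_s\,d\sigma_s\le ch^d\zeta$ holds for every $s$. Hence
$$\sup_s\|\Phi\sigma_s\|^2\le ch^d\zeta+\iint|\kappa-\bar\kappa|\,d(\mu_1+\mu_2)^{\otimes2}.$$
Independence of the codebooks and (3) give
$$\mathbb E|\kappa-\bar\kappa|\le\sqrt{\bar\kappa/C}\le c\sqrt{h^d/C}\,|z-z'|^{-d/2},$$
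which is integrable by (5). If $C\ge\tau_0h^{-d}$ and $\tau_0$ is large, the double integral is therefore at most $h^d\zeta$ with probability at least $1-\varepsilon/5$.

Now choose $s(z,z')=\operatorname{sign}(X(z)-X(z'))$. By (9),
$$\int|X(z)-X(z')|\,d\pi=\langle x,\Phi\sigma_s\rangle\le c\sqrt\zeta\le\varepsilon/2$$
for small $\zeta$. Together with (10), this yields $\mu_1\{X\le0\}\le\int(1-X)_+d\mu_1\le\varepsilon$.

The five exceptional events have total probability at most $\varepsilon$. The parameters are chosen in the order $\zeta$, the task, $M$, $\tau_0$.

**Step 6: I.i.d. training.** Gaussian translates span a dense subspace of the continuous functions on $\mathcal Z$ (Micchelli et al., 2006). So some finite sum $F(z)=\sum_j\alpha_je^{-|z-a_j|^2/2}$ is at least 3 on class 2 and at most $-3$ on class 1.

Let $\omega_i$ be the first row of $R_i$, and let $k^{(1)}$ be the first coordinate of a key $k$. On keys fetched by $\mathcal Z$, set
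$$w^\dagger_{i,k}=\sum_j\alpha_j\cos\big(k^{(1)}-\omega_i\cdot a_j\big),$$
and set all other entries to zero. Then $\langle w^\dagger,\phi(z)\rangle$ is within $\|\alpha\|_1\Lambda h$ of
$$\frac1C\sum_{i,j}\alpha_j\cos\big(\omega_i\cdot(z-a_j)\big).$$
This average has mean $F(z)$. It converges to $F$ uniformly on $\mathcal Z$, by the uniform law of large numbers for bounded functions continuous in a compact parameter.

So, with probability tending to 1 as $h\to0$ and $C\to\infty$, the table $w^\dagger$ separates the classes with margin 1. Also $\|w^\dagger\|\le\|\alpha\|_1\|\mathbf 1\|$. On this event, sum (8) with $w^*=\lambda w^\dagger$. Its contribution to the expected average online loss is $O(\lambda^2/\tau)$. A mistake costs at least $\ln2$ and each sample is fresh, so the expected average test error tends to zero. ∎

## C Proofs of Theorem 3.3 and Corollary 3.4

**Convergence of capacities.** The energies $I_h$ increase to $I$ as $h\downarrow0$. Suppose $\min I_h\le M$ for all $h$. Any weak limit point $\nu$ of the minimizers satisfies $I_H(\nu)\le M$ for every $H>0$. By monotone convergence, $I(\nu)\le M$. This proves $\mathrm{Cap}_h\downarrow\mathrm{Cap}$.

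**Condition 1 implies condition 2.** Apply Theorem 3.1 with $\delta=h$ and $C=\lceil h^{-d-1}\rceil$. Since $G\le h^{-d}$ and $G/N\le\mathrm{Cap}_h$, all three terms and the failure probability tend to zero.

**Condition 1 implies condition 3.** Fix $H,\delta\in(0,1)$ and $\theta>0$. Once $h\le H$ and $C$ exceeds a threshold independent of $h$, Lemma A.3(ii) applies. With probability at least $1-\delta$, it provides an admissible $\Gamma$ with $\Gamma/(\eta N)\le c\,\mathrm{Cap}_H/\tau$.

The samples are independent of the codebooks and $r_t\le1$, so (3) gives $\mathbb E\int\Theta\,d\bar P\le c\tau/\Delta^d$. Use Lemma A.1 with $A\le\eta N$ and $\eta\le1$, and apply Markov's inequality:
$$\mathbb E\,\mathrm{Err}\le\delta+\frac{c\tau}{\Delta^d\theta}+ce^\theta\left(\frac{\theta\,\mathrm{Cap}_H}\tau+\sqrt{\frac{\mathrm{Cap}_H}\tau}\right).$$
Let $H\to0$, then $\theta\to\infty$ and $\delta\to0$.

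**Necessity.** Suppose $\mathrm{Cap}>0$. Apply Theorem 3.2(a) with $\varepsilon=1/2$, and assume without loss of generality that $\tau_0\ge1$. Take $T=\lceil\tau_0h^{-d}\rceil$ and $\eta=\tau_0/(Th^d)$. The curriculum has length $N=2T\ge h^{-d}$ and budget $2\tau_0$. Its expected error is at least $c_0/4$ for all $h$ and $C$. So conditions 2 and 3 both fail. ∎

**Manifolds.** For every probability measure $\nu$,
$$I_h(\nu)=d\int_h^\infty r^{-d-1}\,(\nu\otimes\nu)\{|z-z'|\le r\}\,dr.$$
For $r\le1$, the manifold can be partitioned into $O(r^{-m})$ sets of diameter at most $r$. By Cauchy–Schwarz, the probability in the integrand is $\Omega(r^m)$ for every $\nu$. For normalized volume it is $O(r^m)$. Hence
$$1/\mathrm{Cap}_h\asymp1+\int_h^1r^{m-d-1}\,dr,$$
which gives the three rates of Corollary 3.4. ∎
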